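# Immobile indices as memory: a single convex system in place of an adaptive sequence of semidefinite or fixed-type linear SIP problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Immobile indices of a Semi-Infinite Programming (SIP) problem are usually found by solving a sequence of auxiliary problems, the data of each being computed from the solutions of the earlier ones. We prove that any such sequence, with least-norm solutions selected, can be replaced by a single convex system of polynomial size in two settings. The first is Semidefinite Programming with blocks of order at most $k_0$, $2\le k_0\le\infty$, and the system belongs to the same class. The second is linear SIP on simplices with fixed index dimension and fixed polynomial degree, and the system is of this kind with larger fixed dimension and degree. The system is always feasible, and each of its solutions displays all results of the sequence. No constraint qualification is needed. The proof stores each intermediate number as an immobile index, which allows it to serve as a coefficient without loss of convexity. As consequences, one system determines all immobile indices and their immobility orders in these SIP problems, and exact semidefinite and second-order cone feasibility are closed under polynomial-time Turing reductions, in both the bit model and the real-number model.

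**KEYWORDS**

Semi-Infinite Programming (SIP), Semidefinite Programming (SDP), immobile index, immobility order, exact duality, computational complexity.

**AMS CLASSIFICATION**

90C22, 90C34, 90C60, 68Q15

## 1. Introduction

When a convex problem with infinitely many constraints fails the Slater condition, some constraints are active at every feasible point. Their indices, called *immobile*, are needed to regularize the problem and to state optimality conditions without constraint qualifications (CQ).

For finite linear systems, one linear program identifies all always-active constraints (Freund et al. (1985)). Beyond the polyhedral case, the usual procedures are sequential. The algorithm DIIPS of Kostyukova and Tchemisova (2020) treats SIP problems with polyhedral index sets. It starts from a feasible point with finitely many active indices, assumes that all immobility orders are at most one, and builds each auxiliary problem from the answers to the preceding ones. Facial reduction (Borwein and Wolkowicz (1981)) and the complete solution of an SDP problem by an interior point oracle (Lourenço et al. (2021)) are also sequential.

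Ramana (1997) showed, in effect, that one particular sequence, the facial reduction of an SDP problem, can be encoded in a single exact dual. Related duals were obtained by Pataki (2013) and Liu and Pataki (2018) for more general cones, by Kostyukova and Tchemisova (2022) for copositive problems, and by Hu (2026) for Second-Order Cone Programming (SOCP). Tarasov and Vyalyi (2008) reduced the comparison of numbers given by arithmetic circuits to SDP feasibility, and Bodirsky et al. (2025) did the same for stochastic games.

In this paper, we ask whether *every* sequence of such problems can be encoded in one. The obstacle is that a solution of one problem becomes a coefficient of the next, so that the joint system is bilinear. The products can be removed by inserting homogenized copies of the whole preceding system, but then the size grows exponentially with the number of steps.

Immobile indices remove this obstacle. Suppose that a system forces a quadratic polynomial to have the form $\lambda(\tau-\gamma)^2$, where $\lambda$ may be arbitrarily large. Then the convex constraint
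$$|w\tau^2-2w'\tau+w''|\le\lambda(\tau-\gamma)^2\quad\forall\tau$$
forces $w'=\gamma w$. Thus an unknown number stored as an immobile index can multiply any variable at constant cost.

The main result (Theorem 2.5) answers the question for SDP with any bound $k_0\ge2$ on the block order, and for linear SIP with fixed index dimension and degree. In the latter case the dimension and the degree increase to other constants. We derive three consequences.

- One feasibility system of polynomial size determines the immobile indices and immobility orders of a SIP problem of this kind. Neither a feasible point nor a restriction on the orders is required (Theorem 5.1).
- Every decision problem solvable in polynomial time with an oracle for exact SDP feasibility reduces to one instance of SDP feasibility. The same is true for SOCP. In particular, every decision problem solvable in polynomial time over the reals reduces to SOCP feasibility (Theorem 5.2).
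- Given the input of DIIPS with rational polynomial data linear in the decision variables, linear programming finds the immobile indices if the orders are at most one. With orders at most two, the task is already as hard as exact SOCP feasibility (Proposition 5.3).

To our knowledge, the composition theorem and these consequences are new. They concern exact computation, and no faster numerical method is claimed.

## 2. Immobile indices and sequences of auxiliary problems

### 2.1. SIP problems of a fixed type

Let $\Delta_s:=\{t\in\mathbb R^s:\ t\ge0,\ \sum_i t_i\le1\}$. A problem
$$(P):\qquad \min_{x\in\mathbb R^n}c^Tx\quad\text{s.t.}\quad f_j(x,t)\le0\ \ \forall t\in\Delta_s,\ \ j=1,\dots,m,$$
has *type* $(s,d)$ if every $f_j$ is affine in $x$ and polynomial of degree at most $d$ in $t$. The numbers $n$ and $m$ are not restricted. Bounded polyhedral index sets are covered by triangulation. Denote the feasible set by $X$.

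**Definition 2.1** (see Kostyukova and Tchemisova (2020)). An index $t\in\Delta_s$ is *immobile* for the $j$-th constraint if $f_j(x,t)=0$ for all $x\in X$. The set of such indices is $T_j^*$. For $t\in T_j^*$ and a nonzero feasible direction $l$ at $t$, the *immobility order* $q_j(t,l)$ is the largest $q\le\infty$ such that, for every $x\in X$, the derivatives of orders $0,\dots,q$ of $\alpha\mapsto f_j(x,t+\alpha l)$ vanish at zero.

**Lemma 2.2.** *Let $\bar x\in\operatorname{ri}X$. Then $T_j^*$ is the zero set of $f_j(\bar x,\cdot)$ in $\Delta_s$, and $q_j(t,l)+1$ is the order of vanishing of $\alpha\mapsto f_j(\bar x,t+\alpha l)$ at zero.*

**Proof.** Given $x\in X$, write $\bar x=\varepsilon x+(1-\varepsilon)x'$ with $x'\in X$ and $0<\varepsilon<1$. Then $f_j(\bar x,t)\le\varepsilon f_j(x,t)\le0$ on $\Delta_s$. Both assertions follow. ∎

### 2.2. Patterns, schemes and the main theorem

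Given a family $\mathcal K$ of closed convex cones, a *$\mathcal K$-system* is a system
$$Az=b,\qquad z\in K=K_1\times\dots\times K_m,\qquad K_j\in\mathcal K\cup\{\mathbb R,\mathbb R_+\}.\tag{1}$$
Let $\mathcal P(s,d)$ be the cone of coefficient vectors of polynomials of degree at most $d$ that are nonnegative on $\Delta_s$. Let $\mathcal S^k_+$ be the cone of positive semidefinite matrices of order $k$. We consider two kinds of pairs $(\mathcal K,\mathcal K')$.

*Case A.* $\mathcal K=\{\mathcal P(s,d)\}$ and $\mathcal K'=\{\mathcal P(s',d')\}$, where $s'\ge\max(s,1)$ and $d'\ge\max(d,2)$ are sufficiently large numbers depending only on $(s,d)$.

*Case B.* $\mathcal K=\mathcal K'=\{\mathcal S^k_+:\ k\le k_0\}$, where $2\le k_0\le\infty$.

Up to slack variables, the $\mathcal K$-systems of Case A are the constraint systems of type $(s,d)$. A system of a given type is also a system of every larger type.

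We identify $Q:=\mathcal S^2_+$ with the set of triples $u=(u_0,u_1,u_2)$ such that
$$u(\tau):=u_0\tau^2-2u_1\tau+u_2\ge0\quad\forall\tau\in\mathbb R.$$
Equivalently, $u_0t^2\pm2u_1t(1-t)+u_2(1-t)^2\ge0$ on $[0,1]$. Hence the cone $Q$ may be used in $\mathcal K'$-systems in both cases. Conversely, a quadratic polynomial nonnegative on $[0,1]$ equals $u(t)+\nu t(1-t)$ with $u\in Q$, $\nu\ge0$. Thus type $(1,2)$, Case B with $k_0=2$, and SOCP are equivalent classes.

**Definition 2.3.** A *$\mathcal K$-pattern* with parameters $a=(a_1,\dots,a_p)$ is a system (1), possibly with an objective $c^Tz$, in which every entry of $A,b,c$ is a rational number or a rational multiple of one parameter. Some variables are marked as outputs. The *size* of a pattern is the length of its description.

The pattern *represents* a cone $G(a)$ if $b=0$ and $G(a)$ is the projection of the solution set onto the outputs. It *computes* a vector $\varphi(a)$ at $a$ if it is feasible and the outputs equal $\varphi(a)$ in every solution.

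**Definition 2.4.** A *$\mathcal K$-scheme* with input $a\in\mathbb R^p$ is a sequence of $r$ problems $\inf\{c^Tz:\ Az=b,\ z\in K\}$. The $i$-th problem is a $\mathcal K$-pattern with parameters $a,\gamma_1,\dots,\gamma_{i-1}$. Its *result* $\gamma_i$ is of one of the following kinds, prescribed in advance:

1. $1$ if the problem is feasible, and $0$ otherwise;
2. a prescribed coordinate of the feasible point of least Euclidean norm, and $0$ if there is no feasible point;
3. $1$ if the infimum is finite, and $0$ otherwise;
4. the infimum if it is finite, and $0$ otherwise.

Arithmetic operations are special steps. The product $\alpha\beta$ is obtained from the system $z=\alpha w$, $w=\beta$, and sums are obtained similarly. The system $\beta z=\alpha$ gives $\alpha/\beta$, with the convention $\alpha/0=0$. Feasibility of $z=\alpha$, $z\ge0$ tests the sign of $\alpha$, and a branching is expressed as $\delta\alpha+(1-\delta)\beta$ with $\delta\in\{0,1\}$. An optimal solution, if one exists, is obtained by a step of kind 4 followed by steps of kind 2.

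**Theorem 2.5.** *In Cases A and B, there is a polynomial-time algorithm that transforms any $\mathcal K$-scheme into one $\mathcal K'$-pattern whose only parameters are the inputs $a$, and which computes $(\gamma_1,\dots,\gamma_r)$ at every $a\in\mathbb R^p$.*

The proof occupies Sections 3 and 4.

## 3. Representation of the dual cones

For a convex cone $G$, put $G^*:=\{y:\ y^Tz\ge0\ \forall z\in G\}$, so that $G^{**}$ is the closure of $G$. All cones contain zero. Semialgebraic sets are understood to be defined over $\mathbb Q$.

### 3.1. Semialgebraic cones in terms of SIP constraints

**Lemma 3.1.** *Every convex semialgebraic cone $D$, closed or not, is represented by a pattern without parameters of some type $(s',d')$.*

**Proof.** Write $D$ as a finite union of sets given by equations and strict inequalities, and replace each inequality $g>0$ by $gw^2=1$ with a new variable $w$. This exhibits $D$ as the projection of a closed semialgebraic set $Y$. The vectors
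$$\frac{(1,y,\|y\|^2)}{1+\|y\|^2},\quad y\in Y,\qquad\text{and}\qquad(0,0,1)$$
form a compact set on which the first and last coordinates sum to one. Hence the convex cone $\hat D\subset\mathbb R^k$ generated by them is closed, and $\hat D^*$ has nonempty interior. Both cones are semialgebraic by the theorems of Carathéodory and Tarski–Seidenberg. The projection of $\hat D$ onto the coordinates of $D$ is $D$. It remains to represent $\hat D$.

Decompose $\hat D^*$ as above and discard the pieces that satisfy a nontrivial equation. The remaining pieces have the form $\{g_1>0,\dots,g_e>0\}$, and their union is dense in $\hat D^*$. Therefore $v\in\hat D$ if and only if $v^Tt\ge0$ on each of the finitely many sets
$$O=\{t\in[-1,1]^k:\ g_1(t)>0,\dots,g_e(t)>0\}.$$
Scale the polynomials so that $|g_i|\le1$ on $[-1,1]^k$. We claim that $v^Tt\ge0$ on $O$ if and only if there is $\mu\in\mathbb R$ with
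$$(v^Tt)\prod_{i=1}^e\theta_i^2+\mu\sum_{i=1}^e(g_i(t)-\theta_i)^2\ge0\quad\forall(t,\theta)\in[-1,1]^k\times[0,1]^e.\tag{2}$$
If (2) holds, take $\theta_i=g_i(t)$ for $t\in O$. Conversely, put $\mu=\|v\|_1$. For $t\in O$ both terms are nonnegative. For $t\notin O$ some $g_i(t)$ is nonpositive, and then $(g_i(t)-\theta_i)^2\ge\theta_i^2\ge\prod_l\theta_l^2$. This proves the claim.

Constraint (2) is linear and homogeneous in $(v,\mu)$. Triangulating the box completes the proof. ∎

### 3.2. The rules for constructing the dual cone

The construction below follows the idea of Ramana (1997) in the facial reduction form of Pataki (2013) and Liu and Pataki (2018). For $k_0=2$, an exact dual within the same class is due to Hu (2026). We give a full proof, since we need a version that covers Case A and does not enlarge the blocks in Case B.

**Definition 3.2.** Let $K$ be a closed convex cone. Suppose that a cone of *markers* $W$ is given, each having a *zero set* $Z(W)\subset K$, with $Z(0)=K$. A *rule* for $K$ is a convex cone $\mathcal R$ of triples $(W,y,W')$, where $W,W'$ are markers, with the following properties.

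**(R1)** If $(W,y,W')\in\mathcal R$ and $z\in Z(W)$, then $y^Tz\ge0$. Equality implies $z\in Z(W')$.

**(R2)** Let $F$ be a face of $K$, $y\in F^*$, and $F\cap y^\perp\subset Z(W')$. Then for every sufficiently large $\sigma>0$ there is a marker $W$ with $F\subset Z(W)$ and $(W,\sigma y,W')\in\mathcal R$. If $F=K$, one can take $W=0$.

**Lemma 3.3.** *Every closed convex semialgebraic cone has a semialgebraic rule. The cone $\mathcal S^k_+$ has a rule represented by $O(k^2)$ blocks $\mathcal S^k_+$.*

**Proof.** For $K\subset\mathbb R^k$, take the markers $W\in\mathcal S^k_+$ with $Z(W)=K\cap\ker W$. Let $\mathcal R$ consist of all triples satisfying (R1). This set is a semialgebraic cone. It is closed under addition, because $\ker(W_1+W_2)=\ker W_1\cap\ker W_2$ and a sum of nonnegative numbers vanishes only if each of them does.

To verify (R2), take $W=0$ if $F=K$. Otherwise take the orthogonal projector onto $F^\perp$. Then $Z(W)=K\cap\operatorname{span}F=F$, as required.

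Now let $K=\mathcal S^k_+$, with the trace inner product. Passing to coordinates changes only rational factors. Take the markers $W\in\mathcal S^k_+$ with $Z(W)=\{B\succeq0:\ WB=0\}$. Let $E_{\alpha\beta}$ be the matrix units, and let $(W,Y,W')\in\mathcal R$ if there are symmetric matrices $S$, $M_{\alpha\beta}$ such that
$$Y=W'+S+\sum_{\alpha,\beta}(E_{\alpha\beta}M_{\alpha\beta}+M_{\alpha\beta}E_{\beta\alpha}),\qquad W,\ W',\ S,\ W\pm M_{\alpha\beta}\succeq0.\tag{3}$$
The inequalities $W\pm M_{\alpha\beta}\succeq0$ give $\ker W\subset\ker M_{\alpha\beta}$. Hence $\langle Y,B\rangle=\langle W'+S,B\rangle$ for $B\in Z(W)$, and (R1) follows.

A face $F$ consists of the matrices of $\mathcal S_+^k$ with range in a subspace $H$. If $Y\in F^*$, then the form $Y$ is positive semidefinite on $H$, and $F\cap Y^\perp$ corresponds to the kernel $H'\subset H$ of this restricted form. The hypothesis of (R2) says that $W'H'=0$. Therefore $V:=\sigma Y-W'$ is positive semidefinite on $H$ for all large $\sigma$.

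Let $\Pi$ be the orthogonal projector onto $H^\perp$. Put $S=(I-\Pi)V(I-\Pi)\succeq0$ and $\Xi=V-\frac12\Pi V$. Then $V=S+\Xi\Pi+\Pi\Xi^T$. Thus (3) holds for $(W,\sigma Y,W')$ with
$$M_{\alpha\beta}=\Xi_{\alpha\beta}\Pi,\qquad W=\big(\max_{\alpha,\beta}|\Xi_{\alpha\beta}|\big)\Pi.$$
Here $F\subset Z(W)$, and $W=0$ if $F=K$. ∎

The half-line is $\mathcal S^1_+$, and the line has the trivial rule $\{(0,0,0)\}$.

**Theorem 3.4.** *In Cases A and B, a $\mathcal K$-pattern representing $G(a)$ can be transformed in polynomial time into a $\mathcal K'$-pattern representing $G(a)^*$ for all $a$.*

**Proof.** Let $G$ be the projection of $C=\{z\in K:\ Az=0\}\subset\mathbb R^N$. Since $G^*=\{y:\ (y,0)\in C^*\}$, it suffices to represent $C^*$. Let $\mathcal R_j$ be a rule for $K_j$. Consider the following system in the variables $y$, $u^i$, $y^i=(y^i_1,\dots,y^i_m)$ and $W^i_j$:
$$\begin{gathered}y^i=A^Tu^i,\quad i=1,\dots,N,\qquad y^{N+1}=y+A^Tu^{N+1},\\ W^0_j=0,\qquad(W_j^{i-1},y^i_j,W^i_j)\in\mathcal R_j,\quad i=1,\dots,N+1,\ \ j=1,\dots,m.\end{gathered}\tag{4}$$
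By Lemmas 3.1 and 3.3, this is a homogeneous $\mathcal K'$-pattern of polynomial size. In Case A, Lemma 3.1 is applied once, to the rule for the fixed cone $\mathcal P(s,d)$. We show that (4) is solvable exactly when $y\in C^*$.

Suppose that (4) holds and $z\in C$. For $i\le N$ we have $\sum_j(y^i_j)^Tz_j=0$. By (R1) and induction on $i$, each term of this sum vanishes and $z_j\in Z(W^i_j)$. One more application of (R1) gives $y^Tz=(y^{N+1})^Tz\ge0$.

Conversely, let $y\in C^*$. Put $F^0=K$ and define $y^i$ and $F^i=F^{i-1}\cap(y^i)^\perp$ for $i=1,\dots,N$ as follows. If $\ker A$ meets $\operatorname{ri}F^{i-1}$, take $y^i=0$. Otherwise, separation (Rockafellar (1970), Theorem 20.2) gives $y^i\in\operatorname{range}A^T$ that is nonnegative and not identically zero on $F^{i-1}$. In the second case the dimension of the face drops.

All these faces contain $C$, and $\ker A$ meets $\operatorname{ri}F^N$. Therefore $C^*=(F^N)^*+\operatorname{range}A^T$ (ibid., Corollary 16.4.2), and we can choose $y^{N+1}=y+A^Tu^{N+1}\in(F^N)^*$. Each $F^i$ is a product of faces $F^i_j$ of the cones $K_j$. Moreover, $y^i_j\in(F_j^{i-1})^*$ for $i\le N+1$, and $F^i_j=F_j^{i-1}\cap(y^i_j)^\perp$ for $i\le N$.

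Set $W_j^{N+1}=0$ and apply (R2) successively for $i=N+1,N,\dots,1$, each time with a number $\sigma_i$ that is large enough for all $j$. We obtain markers with
$$(W_j^{i-1},\sigma_iy^i_j,W^i_j)\in\mathcal R_j,\qquad W_j^0=0.$$
Dividing all triples by $\sigma_{N+1}$ and rescaling $u^1,\dots,u^N$ gives a solution of (4). ∎

**Corollary 3.5.** *For a system (1), put $C=\{(z,\lambda)\in K\times\mathbb R_+:\ Az=\lambda b\}$. The system is infeasible if and only if $(0,-1)\in C^*$. If it is feasible, then $(c,-v)\in C^*$ if and only if $c^Tz\ge v$ for all its solutions.*

*In particular, a problem (P) of type $(s,d)$ with finite value has a dual $\max\{v:\ (c,-v)\in C^*\}$ of type $(s',d')$ and of polynomial size, which attains the same value.*

**Proof.** Infeasibility means that $\lambda=0$ on $C$. If $z^0$ solves (1), every $(z,0)\in C$ is the limit of the points $(z,0)+\varepsilon(z^0,1)\in C$. Hence $C$ is the closure of the cone generated by the points $(z,1)$, where $z$ solves (1). The last assertion follows from Theorem 3.4. ∎

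## 4. Replacement of a scheme by a single system

### 4.1. A pattern for one step

**Lemma 4.1.** *In Cases A and B, one can insert additional steps into a $\mathcal K$-scheme and construct $\mathcal K'$-patterns, all in polynomial time, so that the $i$-th pattern computes $\gamma_i$ whenever its parameters are an input $a$ and the corresponding results $\gamma_1,\dots,\gamma_{i-1}$.*

**Proof.** We apply Theorem 3.4 at most twice in succession, so in Case A the resulting type depends only on $(s,d)$. Products are computed by the pattern $z=\alpha w$, $w=\beta$.

We also use the homogenization of a disjunction (cf. Balas (1998)). Suppose that exactly one of two systems of the form (1) is feasible. Multiply their right-hand sides by new variables $\lambda$ and $\lambda'$, and require
$$\lambda\ge0,\qquad\lambda'\ge0,\qquad\lambda+\lambda'=1.\tag{5}$$
The multiplier of the infeasible system must vanish. The joint system is feasible, since all cones contain zero. Thus it computes the indicator $\lambda$ of feasibility of the first system.

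Let $C$ be the cone of Corollary 3.5.

*Kind 1.* Apply (5) to the system (1) and the system $(0,-1)\in C^*$. Denote the result by $\delta$.

For the other kinds, insert steps computing $\delta$ and $\delta b$, and replace $b$ by $\delta b$. The problem is now feasible, and its least-norm point is zero if $\delta=0$.

*Kind 2.* Add to (1) the constraints
$$(z,-v)\in C^*,\qquad\|z\|^2\le v.$$
The first is a pattern in the variables $z,v$ by Theorem 3.4. The second is expressed by $(1,z_l,w_l)\in Q$ and $\sum_lw_l=v$. A suitable $v$ exists if and only if $z^Tz'\ge\|z\|^2$ for all solutions $z'$ of (1). This characterizes the least-norm solution.

*Kinds 3 and 4.* Let $v^*\in[-\infty,\infty)$ be the infimum, and put
$$G=\{(c^Tz+\rho,\lambda):\ (z,\lambda)\in C,\ \rho\ge0\}\subset\mathbb R^2.$$
Both $G^*$ and $G^{**}$ have patterns. By the proof of Corollary 3.5, $G^{**}$ equals $\{(w,\lambda):\ \lambda\ge0,\ w\ge\lambda v^*\}$ if $v^*$ is finite, and $\mathbb R\times\mathbb R_+$ otherwise. Hence exactly one of the systems
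$$(1,-v)\in G^*\ \text{ for some }v,\qquad\qquad(-1,0)\in G^{**}$$
is feasible. Applying (5) gives the indicator $\delta'$ that $v^*$ is finite. The result of kind 3 is $\delta\delta'$.

For kind 4, also replace $c$ by $\delta\delta'c$. The new infimum is finite and equals the required result. It is computed by the system $(1,-v)\in G^*$, $(v,1)\in G^{**}$, which says that $v\le v^*$ and $v\ge v^*$. ∎

### 4.2. Storing numbers as immobile indices

**Lemma 4.2.** *Let $U=\lambda(1,\gamma,\gamma^2)$ with $\lambda\ge0$, and let $V=(w,w',w'')$. Then $U+V\in Q$ and $U-V\in Q$ if and only if $V=w(1,\gamma,\gamma^2)$ and $|w|\le\lambda$.*

**Proof.** The inclusions mean that $|V(\tau)|\le\lambda(\tau-\gamma)^2$ for all $\tau$. This holds exactly when $V(\tau)=w(\tau-\gamma)^2$ with $|w|\le\lambda$. ∎

Consider the scheme given by Lemma 4.1, and again denote its length by $r$. Write the pattern for $\gamma_i$ as $A_iz=b_i$, $z\in K^{(i)}$, with output $z_{\rm out}$. The single system $\Sigma$ is built in three stages.

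**Storing.** For each $i=1,\dots,r$, introduce variables $z^{i,\nu}$, $\lambda_{i,\nu}$, $\nu=1,2,3$, and the constraints
$$A_iz^{i,\nu}=\lambda_{i,\nu}b_i,\qquad z^{i,\nu}\in K^{(i)},\qquad\lambda_{i,\nu}\ge1,\qquad\nu=1,2,3,\tag{6}$$
$$\lambda_{i,2}-\lambda_{i,3}=z^{i,1}_{\rm out},\qquad U_i=\big(\lambda_{i,1},\ z^{i,1}_{\rm out},\ z^{i,2}_{\rm out}-z^{i,3}_{\rm out}\big).\tag{7}$$
We call (6), (7) the $i$-th group.

**Multiplying.** An earlier result $\gamma_l$, $l<i$, occurs in (6) only in products $\gamma_lw$, where $w$ is a variable of the $i$-th group. Replace each such product by a new variable $w'$, introduce a further variable $w''$, and add the constraints
$$U_l\pm(w,w',w'')\in Q.\tag{8}$$

**Reading.** For each $i$, introduce an output $\xi_i$ and a variable $\xi_i'$, and add the constraints
$$U_i\pm(1,\xi_i,\xi_i')\in Q.\tag{9}$$

The system $\Sigma$ is a $\mathcal K'$-pattern whose only parameters are $a$. Its numbers of variables, constraints and nonzero coefficients are linear in the total size of the $r$ patterns.

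### 4.3. Justification of the construction

**Proof of Theorem 2.5.** Fix $a$, and let $\gamma_1,\dots,\gamma_r$ be the results of the scheme.

First we show, by induction on $i$, that every solution of $\Sigma$ satisfies
$$U_i=\lambda_{i,1}(1,\gamma_i,\gamma_i^2).\tag{10}$$
Suppose that (10) holds for all $l<i$. By Lemma 4.2 and (8), each variable $w'$ used in the $i$-th group equals the product that it replaced. Hence (6) holds with the true values of $A_i$ and $b_i$.

Thus $z^{i,\nu}/\lambda_{i,\nu}$ solves the $i$-th pattern, and $z^{i,\nu}_{\rm out}=\lambda_{i,\nu}\gamma_i$. By (7),
$$z^{i,2}_{\rm out}-z^{i,3}_{\rm out}=(\lambda_{i,2}-\lambda_{i,3})\gamma_i=\lambda_{i,1}\gamma_i^2.$$
This proves (10). Lemma 4.2 and (9) now give $\xi_i=\gamma_i$.

It remains to show that $\Sigma$ is feasible. Let $\hat z^i$ solve the $i$-th pattern with the true parameters. We assign values to the groups in the reverse order $i=r,\dots,1$.

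When the $i$-th group is reached, all variables $w$ that are multiplied by $\gamma_i$ already have values, since they belong to later groups. Choose $\lambda_{i,1}>1$ larger than all these $|w|$. Choose $\lambda_{i,2},\lambda_{i,3}\ge1$ with difference $\lambda_{i,1}\gamma_i$, and put $z^{i,\nu}=\lambda_{i,\nu}\hat z^i$.

Finally, put $w'=\gamma_lw$ and $w''=\gamma_l^2w$ in (8), and put $\xi_i=\gamma_i$, $\xi_i'=\gamma_i^2$. Relations (6) and (7) hold by construction, and (8) and (9) hold by Lemma 4.2. ∎

### 4.4. Remarks

- By (10), each constraint (8) has exactly one immobile index, $\tau=\gamma_l$, and its immobility order is one. Thus the failure of the Slater condition is what makes the construction work.

- The analogue of Theorem 2.5 for linear programming is false. Suppose that a pattern with $M$ equations, using only $\mathbb R$ and $\mathbb R_+$, computes a polynomial $\varphi(a)$ on an interval. Split the free variables and take basic feasible solutions. By Cramer's rule, each value $\varphi(a)$ is given by one of finitely many quotients of polynomials of degree at most $M$. One quotient is used infinitely often, so $\deg\varphi\le M$. But $r$ multiplications produce $a^{2^r}$.

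- The parameters of a pattern multiply its variables, so a pattern need not be jointly convex in both. There is therefore no conflict with the nonexistence of semidefinite lifts for cones of nonnegative polynomials (Scheiderer (2018)), or of second-order cone lifts for $\mathcal S^3_+$ (Fawzi (2019)).

## 5. Determination of the immobile indices and its complexity

### 5.1. Determination by a single system

**Theorem 5.1.** *For every $(s,d)$ there is $(s',d')$ with the following property. Given $n$ and $m$, one can construct, in time polynomial in $n+m$, a pattern of type $(s',d')$ whose parameters are the coefficients of a problem (P) of type $(s,d)$. The pattern is always feasible and computes:*

1. *whether $X\ne\emptyset$ and, if so, a point $\bar x\in\operatorname{ri}X$, which gives all sets $T_j^*$ and all orders $q_j(t,l)$ by Lemma 2.2;*
2. *if $X\neq\emptyset$, the number and the coordinates of the points of each finite set $T_j^*$;*
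3. *whether the infimum is finite, its value if so, whether it is attained, and an optimal solution if one exists.*

*For SDP problems with blocks of order at most $k_0$, $2\le k_0\le\infty$, the data in items 1 and 3 are computed by one semidefinite pattern of polynomial size with blocks of order at most $k_0$.*

**Proof.** By Theorem 2.5, it suffices to give schemes of polynomial size. Item 3 follows directly from Definition 2.4.

For item 1, let $C\subset\mathbb R^{n+1}$ be the cone of pairs $z=(x,\lambda)$, $\lambda\ge0$, satisfying the homogenized constraints. Start with $\Pi=I$ and $\bar z=0$. A *pass* consists of the following operations, performed for each $k=1,\dots,n+1$ and each sign:

- find a solution $z$ of $z\in C$, $(\Pi z)_k=\pm1$ by steps of kind 2, so that $z=0$ if there is none;
- put $w=\Pi z$, replace $\Pi$ by $\Pi-ww^T/\|w\|^2$, and replace $\bar z$ by $\bar z+z$.

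Here division by zero gives zero. The matrix $\Pi$ is always the projector onto the orthogonal complement of the points found so far. If a pass leaves $\Pi$ unchanged, then $\Pi C=\{0\}$. Otherwise the rank of $\Pi$ drops.

After $n+1$ passes, the points found span the linear hull of $C$. Hence their sum $\bar z=(\tilde x,\bar\lambda)$ lies in $\operatorname{ri}C$. Consequently $X\ne\emptyset$ if and only if $\bar\lambda>0$, and then $\bar x=\tilde x/\bar\lambda\in\operatorname{ri}X$.

For item 2, note that a finite zero set in $\Delta_s$ of a polynomial of degree at most $d$ has cardinality bounded in terms of $(s,d)$. This cardinality and the coordinates of the zeros, listed lexicographically, are finitely many fixed semialgebraic functions $\varphi$ of the coefficient vector. Put $\varphi=0$ where it is undefined.

Let $D_\varphi$ be the convex cone generated by the vectors $(1,u,\|u\|^2,\varphi(u))$. It is semialgebraic, so Lemma 3.1 represents it by a system of a fixed type. If $(1,\bar u,\|\bar u\|^2,v)$ is a combination of generators with weights $\mu_l>0$, then $\sum_l\mu_l=1$ and $\sum_l\mu_l\|u_l-\bar u\|^2=0$. Hence $v=\varphi(\bar u)$. Thus $\varphi(\bar u)$ is the result of a step of kind 2 in a scheme of a larger fixed type. Apply this to the coefficient vectors $\bar u$ of the polynomials $f_j(\bar x,\cdot)$. ∎

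In the SDP case, the constraint matrix at $\bar x$ has maximal rank, and its kernel is the subspace of immobile indices. The semidefinite pattern also gives items 1 and 3 for problems (P) with $s=1$ and unrestricted degree, since $\mathcal P(1,d)$ has a semidefinite representation of size polynomial in $d$ (Nesterov (2000)).

### 5.2. Closure under Turing reductions

Let $\mathrm{FEAS}(\mathcal K)$ be the exact feasibility problem for $\mathcal K$-systems. Its data are rational in the bit model and real in the model of Blum, Shub and Smale (BSS).

**Theorem 5.2.** *In Cases A and B, and in both models, every decision problem solvable in polynomial time with an oracle for $\mathrm{FEAS}(\mathcal K)$ has a polynomial-time many-one reduction to $\mathrm{FEAS}(\mathcal K')$. In the BSS model, the reduction only substitutes the input numbers and the machine constants into a pattern determined by the input length.*

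**Proof.** For each input length, a polynomial-time machine can be unrolled into a uniformly constructible circuit of polynomial size with arithmetic and sign gates (Blum et al. (1998)). Each possible query adds an oracle gate. In the bit model, Boolean gates are polynomials on $\{0,1\}$, and rational coefficients are assembled from their bits by arithmetic operations.

The block structure of a query may depend on earlier answers. However, every query with at most $N$ variables and $N$ equations embeds into one fixed system with $N$ equations and $N$ blocks of each admissible cone of dimension at most $N$. Unused coefficients are set to zero.

The circuit is therefore a $\mathcal K$-scheme. Apply Theorem 2.5 and add the equation saying that the final output equals one. ∎

In Case B we have $\mathcal K'=\mathcal K$. Hence Turing reducibility and many-one reducibility to exact SDP feasibility coincide, and the same holds for SOCP.

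Taking a machine without queries shows that SOCP feasibility is hard for $\mathrm P_{\mathbb R}$. In the bit model, it is hard for $\mathrm P^{\mathrm{PosSLP}}$, where PosSLP is the problem of deciding whether an integer given by an arithmetic circuit is positive (Allender et al. (2009)). This strengthens the reduction of Tarasov and Vyalyi (2008). Theorem 2.5 also shows that SDP feasibility does not become harder if the coefficients are given by circuits, or as nested optimal values of other SDP problems.

In Case A, membership in a fixed cone $\mathcal P(s,d)$ or $\mathcal P(s',d')$ is given by a fixed quantifier-free formula. Since Theorem 5.2 applies to infeasibility, feasibility of problems of a fixed type belongs to $\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$. This is the counterpart of the result of Ramana (1997) for SDP.

### 5.3. Immobility orders one and two

We now consider the input used by DIIPS. The constraints are affine in $x$ and polynomial in $t$, with explicitly listed rational coefficients. The index set is a bounded rational polyhedron $T=\{t:\ h_k^Tt\le\beta_k\}$. A feasible point is given together with its active indices, which are assumed to be rational and finite in number.

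**Proposition 5.3.** *(1) If all immobility orders are at most one, the immobile indices can be found from this input in polynomial time.*

*(2) If orders up to two are allowed, then every problem decidable in polynomial time with an oracle for exact SOCP feasibility reduces to deciding whether a given active index is immobile. This holds already for type $(2,3)$.*

**Proof.** (1) We use DIIPS without its extremal rays and second-order constraints. Let $J$ be the set of active pairs $(j,t)$. Let $J_*\subset J$ be a set of pairs known to be immobile, initially empty. The set $X$ is contained in the polyhedron defined by $f_j(x,t)\le0$ for $(j,t)\in J$ and by
$$f_j(x,t)=0,\qquad\nabla_tf_j(x,t)\in\operatorname{cone}\{h_k:\ h_k^Tt=\beta_k\},\qquad(j,t)\in J_*.$$
By linear programming, find a pair outside $J_*$ for which $f_j(\cdot,t)$ vanishes on this polyhedron, add it to $J_*$, and repeat. When no such pair remains, averaging gives a point $\hat x$ of the polyhedron with $f_j(\hat x,t)<0$ for all $(j,t)\in J\setminus J_*$.

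Take $\bar x\in\operatorname{ri}X$ and $(j,t)\in J_*$. By Lemma 2.2, along each nonzero feasible direction at $t$, either the first derivative of $f_j(\bar x,\cdot)$ is negative, or it is zero and the second derivative is negative. Since $T$ is polyhedral, this second-order sufficient condition gives $f_j(\bar x,t')\le-\kappa\|t'-t\|^2$ for $t'\in T$ near $t$, with some $\kappa>0$. By Taylor's formula, $f_j(\hat x,t')\le M\|t'-t\|^2$ there, with some $M$.

Near the pairs of $J\setminus J_*$, we have $f_j(\hat x,\cdot)<0$ and $f_j(\bar x,\cdot)\le0$. Away from $J$, the functions $f_j(\bar x,\cdot)$ are bounded above by a negative constant. Hence $(1-\varepsilon)\bar x+\varepsilon\hat x$ is feasible for small $\varepsilon>0$, and no pair of $J\setminus J_*$ is active at it. Thus $J_*$ is the set of all immobile pairs.

(2) By Theorem 5.2, it suffices to reduce infeasibility of a $\{Q\}$-system. Describe its cone $C$ from Corollary 3.5 by constraints on $\Delta_2$ as follows. Split the equations into inequalities, and replace each inequality $\ell(z,\lambda)\ge0$ by
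$$\ell(z,\lambda)+t_1+t_2\ge0.$$
Replace each block $u\in Q$ by
$$u_0t_1^2\pm2u_1t_1t_2+u_2t_2^2+(t_1+t_2)^3\ge0.$$
Letting $t\to0$ along rays shows that the feasible set is still $C$.

At the feasible point zero, the only active index of each constraint is $t=0$. The slack vanishes there to order at most three along every nonzero feasible direction, so all immobility orders are at most two. The index $t=0$ is immobile for the constraint $\lambda+t_1+t_2\ge0$ exactly when the original system is infeasible. ∎

## 6. Example

Let $a=\cos\theta\in[-1,1]$, and consider the scheme
$$\gamma_0=a,\qquad\gamma_i=2\gamma_{i-1}^2-1=\cos(2^i\theta),\quad i=1,\dots,r.$$
Here the construction of Section 4 can be shortened. Put $U_i(\tau)=u_{i0}\tau^2-2u_{i1}\tau+u_{i2}$ and consider the system
$$u_{01}=au_{00},\qquad u_{02}=au_{01},\qquad u_{i0}\ge1,\quad i=0,\dots,r,$$
$$\Big|u_{ik}\tau^2-2w_{ik}\tau+\frac{u_{ik}+u_{i,k+1}}2\Big|\le U_{i-1}(\tau)\quad\forall\tau\in[-2,2],\quad i=1,\dots,r,\ \ k=0,1.\tag{11}$$
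It is linear in its $5r+3$ variables and has $4r$ semi-infinite constraints. The input $a$ occurs in only two coefficients.

The first two equations give $U_0(\tau)=u_{00}(\tau-a)^2$. Suppose that $U_{i-1}(\tau)=u_{i-1,0}(\tau-\gamma_{i-1})^2$. Since $\gamma_{i-1}$ is an interior point of $[-2,2]$, the polynomial on the left of (11) equals $u_{ik}(\tau-\gamma_{i-1})^2$. Comparing the constant terms gives $u_{i,k+1}=\gamma_iu_{ik}$. Therefore $U_i(\tau)=u_{i0}(\tau-\gamma_i)^2$.

A feasible point is
$$u_{ik}=(r+1-i)\gamma_i^k,\qquad w_{ik}=\gamma_{i-1}u_{ik}.$$
At this point, the slacks in (11) are positive multiples of $(\tau-\gamma_{i-1})^2$. Hence each of the four constraints of level $i$ has the single immobile index $\gamma_{i-1}$, of order one. For $a=3/5$ and $r=3$, the immobile indices are
$$\frac35,\qquad-\frac7{25},\qquad-\frac{527}{625}.$$

Now add the constraint $u_{r1}\ge0$. The resulting convex system is feasible if and only if $\cos(2^r\theta)\ge0$. The set of such inputs $a\in[-1,1]$ has $2^{r-1}+1$ connected components. By Section 4.4, a linear programming pattern computing $\gamma_r$ would need at least $2^r$ equations.

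## 7. Conclusions

A number stored as an immobile index can be used as a coefficient in a convex system. Together with exact duality, this allows any sequence of dependent problems, with least-norm solutions selected, to be replaced by one system of polynomial size. The result holds for SDP, for SOCP, and for linear SIP of a fixed type. It determines immobile indices and their orders by a single system, and it shows that adaptive calls to an exact SDP or SOCP solver give no more power, up to polynomial time, than one call.

The results have two limitations. The single system is degenerate by design, so it is not proposed as a numerical method. In Case A, the type $(s',d')$ comes from quantifier elimination and may be very large. We do not know whether a general type can be preserved, as type $(1,2)$ is, or whether the degree may grow with the input when $s\ge2$.
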